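\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.9in]{geometry}
\usepackage{enumitem}
\usepackage{hyperref}
\newcommand{\mb}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Dimension Dependent Correlation Gap Bounds\\ beyond Bernoulli Marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The pairwise independent correlation gap measures how much of the largest expected value of a set function is lost when its random inputs must be pairwise independent. For nonnegative monotone submodular functions of $n$ Bernoulli inputs, Ramachandra~\cite{R26} recently showed that the worst case gap is $4/3$ for $n=4$, which is smaller than under mutual independence, and that it tends to $e/(e-1)$ as $n\to\infty$. We ask how much of this low dimensional advantage remains when each of the $n$ inputs is a random subset of an arbitrary finite ground set, with a prescribed law, and the function is applied to their union.

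We prove three results in this model. First, in every dimension $n\ge2$, the worst case gaps under pairwise and mutual independence are equal. Second, their common value for $n=2$ is exactly $2e/(e+1)\approx1.462$, and for every $n\ge2$ it exceeds both $4/3$ and the classical Bernoulli bound $1/(1-(1-1/n)^n)$. Third, the common value is
\[
\frac{e}{e-1}-\Theta\!\left(\frac1{n\log n}\right).
\]
The upper bounds hold for arbitrary random sets. The matching examples only need each input to pick one element uniformly from its own sufficiently large block. No proof relies on computer verification.
\end{abstract}

\section{Introduction}
Let $V$ be a finite ground set and let $f:2^V\to\mathbb R_+$ be monotone and submodular. This means that the increment $f(S\cup\{v\})-f(S)$ is nonnegative and does not increase as $S$ grows. Put $N=\{1,\dots,n\}$ and let $\mb\mu=(\mu_1,\dots,\mu_n)$ be probability distributions on $2^V$. A \emph{coupling} is a joint distribution of random sets $X_1,\dots,X_n$ with $X_i\sim\mu_i$. We call $n$ the \emph{dimension} and define
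\begin{equation}\label{eq:model}
\begin{aligned}
f^{+}(\mb\mu)&=\max\ \E f(X_1\cup\dots\cup X_n)&&\text{over all couplings},\\
f^{++}(\mb\mu)&=\max\ \E f(X_1\cup\dots\cup X_n)&&\text{over pairwise independent couplings},\\
F(\mb\mu)&=\E f(X_1\cup\dots\cup X_n)&&\text{for mutually independent }X_1,\dots,X_n.
\end{aligned}
\end{equation}
Clearly $F\le f^{++}\le f^+$. The worst case \emph{correlation gap} and \emph{pairwise independent correlation gap} in dimension $n$ are
\[
\Gamma_n=\sup\frac{f^+(\mb\mu)}{F(\mb\mu)},\qquad
\Gamma_n^{++}=\sup\frac{f^+(\mb\mu)}{f^{++}(\mb\mu)},
\]
where the suprema range over all $V,f,\mb\mu$ with $f^+(\mb\mu)>0$.

In the \emph{Bernoulli} case, $V=N$ and $X_i\in\{\emptyset,\{i\}\}$. The quantities in \eqref{eq:model} are then the concave closure, the pairwise independent extension and the multilinear extension of $f$. The next simplest case is the \emph{categorical} one, in which $V$ is partitioned into $n$ blocks and $X_i$ is a single element of block $i$. It arises when each of $n$ agents has a random type, and when a fractional basis of a partition matroid with unit capacities is rounded.

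For Bernoulli inputs the correlation gap is at most $e/(e-1)$, by results of Calinescu, Chekuri, P\'al and Vondr\'ak~\cite{CCPV} and of Agrawal, Ding, Saberi and Ye~\cite{ADSY}. In dimension $n$ the classical bound is $1/(1-(1-1/n)^n)$; see \cite[Section~3]{RN26}. The dimension free constant $e/(e-1)$ carries over to categorical inputs, because one categorical draw is at least as valuable as a Poisson sample with the same means (see, for example, \cite[Lemma~7.3]{FZT}). One might therefore expect the dimension dependent bounds to carry over too. We show that they do not, and we find the bounds that replace them.

\section{Recent Progress and Our Contributions}
Ramachandra and Natarajan introduced the pairwise independent gap for Bernoulli inputs in~\cite{RN23}. They proved the bound $4/3$ for $n\le3$ in~\cite{RN25} and found an instance with $n=5$ and gap at least $640/479>4/3$ in~\cite{RN26}. The work closest to ours is that of Ramachandra~\cite{R26}, who established the bound $4/3$ for $n=4$ with computer generated certificates. The same paper uses coverage functions on a partitioned ground set to approach $e/(e-1)$ as $n\to\infty$. Thus pairwise independence is strictly better than mutual independence for three or four Bernoulli inputs, while the two agree in the limit.

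We determine how far these conclusions extend to the model \eqref{eq:model}.
\begin{enumerate}
\item The asymptotic agreement of the two notions becomes an identity: $\Gamma_n^{++}=\Gamma_n$ for every $n\ge2$ (Theorem~\ref{thm:equal}).
\item The bound $4/3$ extends to no dimension $n\ge2$. The tight bound for two random sets is $2e/(e+1)$ (Theorem~\ref{thm:two}). Moreover $\Gamma_4>3/2$, and $\Gamma_n>1/(1-(1-1/n)^n)$ for every $n\ge2$ (Corollary~\ref{cor:alln}).
\item The largest improvement over $e/(e-1)$ that is valid in dimension $n$ has order exactly $1/(n\log n)$ (Theorem~\ref{thm:rate}). This is our main result.
\end{enumerate}
All our examples are categorical with uniform marginals. The results also apply to Bernoulli inputs when mutual independence is imposed between $n$ blocks and nothing is imposed within a block (Corollary~\ref{cor:blocks}). Table~\ref{tab:summary} compares the bounds.

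\begin{table}[htbp]
\centering
\caption{Worst case gaps for nonnegative monotone submodular functions}
\label{tab:summary}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|c|}
\hline
Dimension & Bernoulli, pairwise \cite{RN25,R26} & Bernoulli, mutual & Random sets, both (this paper)\\ \hline
$n=2$ & $4/3$ & $4/3$ & $2e/(e+1)\approx1.462$\\ \hline
$n=3$ & $4/3$ & $27/19\approx1.421$ & $>1.474$\\ \hline
$n=4$ & $4/3$ & $256/175\approx1.463$ & $>1.504$\\ \hline
$n\to\infty$ & $\frac e{e-1}-o(1)$ & $\frac e{e-1}-\Theta(\frac1n)$ & $\frac e{e-1}-\Theta(\frac1{n\log n})$\\ \hline
\end{tabular}
\end{table}

Section~\ref{sec:equal} reduces both gaps to one extremal problem on a grid. Section~\ref{sec:two} solves that problem for $n=2$, Section~\ref{sec:rate} treats large $n$, and Section~\ref{sec:conclusion} lists what remains open. Two corollaries are proved in the appendix.

\section{Pairwise and mutual independence in a fixed dimension}\label{sec:equal}
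We work on the grid $\{1,2,\dots\}\times N$, in which the \emph{cell} $(k,i)$ lies in row $k$ and column $i$. The \emph{diagonal} is $D=\{(i,i):i\in N\}$. For a function $G$ of finite sets of cells and distinct cells $c,d\notin S$, write
\[
\partial_cG(S)=G(S)-G(S+c),\qquad \partial_{cd}G(S)=\partial_cG(S)-\partial_cG(S+d).
\]
Then $G$ is nonincreasing if all $\partial_cG\ge0$, and supermodular if all $\partial_{cd}G\ge0$. Direct expansion gives the product rule
\begin{equation}\label{eq:product}
\begin{aligned}
\partial_{cd}(GH)(S)={}&H(S+c+d)\,\partial_{cd}G(S)+G(S)\,\partial_{cd}H(S)\\
&+\partial_cG(S)\,\partial_dH(S+c)+\partial_dG(S)\,\partial_cH(S+d).
\end{aligned}
\end{equation}

\begin{definition}
A \emph{deficit function} is a nonnegative, nonincreasing, supermodular function $\Psi$ of finite sets of cells that is invariant under permutations of the rows and vanishes on a full row. Let
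\[
\delta_n=\sup\{\Psi(D):\Psi\text{ is a deficit function with }\Psi(\emptyset)\le1\}.
\]
\end{definition}

\begin{theorem}[Equality of the worst case gaps]\label{thm:equal}
For every $n\ge2$,
\[
\Gamma_n^{++}=\Gamma_n=\frac1{1-\delta_n}.
\]
Both suprema are unchanged if the inputs are required to be categorical and uniform.
\end{theorem}

\begin{proof}
We have $\Gamma_n^{++}\le\Gamma_n$. Take any instance, scaled so that $f^+(\mb\mu)=1$. Let $(X_1^k,\dots,X_n^k)$, $k\ge1$, be independent samples from an optimal coupling, and put
\[
g(S)=\E f\Big(\bigcup_{(k,i)\in S}X_i^k\Big).
\]
This function is nonnegative, monotone, submodular and invariant under row permutations. It equals $1$ on a full row and $F(\mb\mu)$ on $D$. Truncation at a constant preserves monotone submodularity, so $\Psi=1-\min\{g,1\}$ is a deficit function with $\Psi(\emptyset)\le1$. Hence $F(\mb\mu)\ge1-\delta_n$, and $\Gamma_n\le1/(1-\delta_n)$.

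Conversely, let $\Psi$ be a deficit function with $\Psi(\emptyset)\le1$. Let $V$ consist of the first $K\ge n$ rows, let $f=1-\Psi$, and let $X_i$ be one uniformly random cell in column $i$. Choosing all cells from the same random row gives $f^+(\mb\mu)=1$. Under pairwise independence, two given inputs share a row with probability $1/K$. So with probability at least $1-\binom n2/K$ the chosen rows are distinct, and then $f$ takes the value $1-\Psi(D)$. Thus
\begin{equation}\label{eq:finiteK}
f^{++}(\mb\mu)\le1-\Big(1-\frac1K\binom n2\Big)\Psi(D).
\end{equation}
Letting $K\to\infty$ gives $\Gamma_n^{++}\ge1/(1-\delta_n)$.
\end{proof}

\begin{remark}
Passing to disjoint optimal scenarios, here the rows, is in the spirit of the splitting operation of~\cite{ADSY}. As in~\cite{R26}, the conclusion extends to $t$-wise independence for $2\le t\le n$, since the corresponding optimum lies between $F$ and $f^{++}$.
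\end{remark}

\begin{corollary}[Bernoulli inputs with independent blocks]\label{cor:blocks}
Partition $V$ into $n\ge2$ blocks and let $\mb x\in[0,1]^V$. Let $f^+(\mb x)$ be the maximum of $\E f(S)$ over random sets $S$ with marginals $\mb x$. Let $f^{\mathrm B}(\mb x)$ be the same maximum when the intersections of $S$ with the blocks must be mutually independent. The supremum of $f^+(\mb x)/f^{\mathrm B}(\mb x)$ over all such instances with $f$ nonnegative, monotone and submodular is $\Gamma_n$.
\end{corollary}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

\subsection{Count functions}
Our upper bounds use only sets in which at most one row contains several cells. Fix a deficit function $\Psi$. For $\mb a\in\mathbb Z_+^n$, let $\psi(\mb a)$ be its value on a set that has $a_i$ cells in column $i$, with no two cells in the same row. For $T\subseteq N$, let $\psi_T(\mb a)$ be its value after we add, in one new row, the cells in all columns \emph{outside} $T$. Extend these functions to $\mb a\in\mathbb R_+^n$ by rounding each coordinate independently to an adjacent integer, preserving its mean, and taking expectations. In particular $\psi$ is multilinear on $[0,1]^n$, and $\Psi(D)=\psi(\mb1)$.

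\begin{lemma}[Properties of count functions]\label{lem:count}
Put $\Delta_i(\mb a)=\psi(\mb a)-\psi(\mb a+\mb e_i)$.
\begin{enumerate}[label=(\roman*)]
\item Each $\psi_T$ is nonnegative, and is convex in each coordinate separately.
\item The map $T\mapsto\psi_T(\mb a)$ is supermodular, with $\psi_\emptyset=0$, $\psi_N=\psi$ and $\psi_{N\setminus\{i\}}(\mb a)=\psi(\mb a+\mb e_i)$.
\item $\psi(\mb a)-\sum_{i\notin T}\Delta_i(\mb a)\le\psi_T(\mb a)\le\sum_{i\in T}\Delta_i(\mb a)$.
\end{enumerate}
\end{lemma}
\begin{proof}
At integer points, convexity is supermodularity of $\Psi$ for two cells of one column in new rows. Part (ii) is supermodularity within the added row, together with the definitions. Both properties survive interpolation. By (ii), adding $i$ to any set $T$ raises $\psi_T(\mb a)$ by at most $\psi_N(\mb a)-\psi_{N\setminus\{i\}}(\mb a)=\Delta_i(\mb a)$. Summing along a chain from $T$ to $N$, or from $\emptyset$ to $T$, gives (iii).
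\end{proof}

\section{A $2e/(e+1)$ bound for $n=2$ random sets}\label{sec:two}

\begin{theorem}[Worst case gap for $n=2$]\label{thm:two}
We have $\delta_2=(e-1)/(2e)$. Consequently
\[
\Gamma_2^{++}=\Gamma_2=\frac{2e}{e+1}.
\]
\end{theorem}

\begin{proof}
For $n=2$, Lemma~\ref{lem:count}(ii) gives
\begin{equation}\label{eq:split}
\psi(a+1,b)+\psi(a,b+1)\le\psi(a,b),\qquad a,b\in\mathbb Z_+.
\end{equation}
We proceed in three steps.
\begin{enumerate}[label=(\roman*)]
\item \emph{Upper bound.} We use only \eqref{eq:split}, separate convexity and $0\le\psi\le1$. These are preserved when $\psi(a,b)$ is averaged with $\psi(b,a)$, so we may assume that $\psi$ is symmetric. Put $\alpha_k=\psi(k,0)$ and $\beta_k=\psi(k,k+1)=\psi(k+1,k)$. By \eqref{eq:split}, $\psi(k,1)\le\alpha_k-\alpha_{k+1}$ and $\alpha_1\le1/2$. For $k\ge1$ define
\[
q_k=\int_0^1t^{k-1}(1-t)^2e^{-t}\,dt,\qquad r_k=\int_0^1t^{k-1}(1-t)e^{-t}\,dt.
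\]
Both sequences decrease to zero, with $q_1=1-2/e$ and $r_1=1/e$. For $k\ge2$,
\[
r_{k-1}=q_{k-1}+r_k,\qquad 2r_k=(k-1)q_{k-1}-q_k.
\]
The second identity follows by integrating the derivative of $t^{k-1}(1-t)^2e^{-t}$. Hence the weights $q_{k-1}-q_k$, $q_k$, $r_k$, placed at $0$, $1$, $k+1$, have total $r_{k-1}$ and barycenter $k-1$. Convexity of $\psi(k,\cdot)$ gives
\[
r_{k-1}\beta_{k-1}\le(q_{k-1}-q_k)\alpha_k+q_k(\alpha_k-\alpha_{k+1})+r_k\beta_k.
\]
This says that $r_k\beta_k-q_k\alpha_{k+1}$ is nondecreasing for $k\ge1$. Its limit is zero, so $\beta_1\le(e-2)\alpha_2$. Therefore
\[
2\psi(1,1)\le\alpha_1+\beta_1\le\alpha_1+(e-2)\big(\alpha_1-\psi(1,1)\big),
\]
and $e\,\psi(1,1)\le(e-1)\alpha_1\le(e-1)/2$.

\item \emph{An extremal count function.} With $x_+=\max\{x,0\}$, define
\[
\psi(a,b)=\frac1{2e}\sum_{t=0}^\infty\frac{(t-a)_+(t-b)_+}{t!},\qquad a,b\in\mathbb Z_+.
\]
Then $\psi(0,0)=1$, $\psi(1,0)=1/2$ and $\psi(1,1)=(e-1)/(2e)$. Term by term, both $\psi(a,b)$ and $\psi(a,b)-\psi(a+1,b)$ are nonnegative and nonincreasing in $a$ and in $b$. To check \eqref{eq:split}, assume by symmetry that $a\ge b$. Then
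\[
2e\big[\psi(a,b)-\psi(a+1,b)-\psi(a,b+1)\big]=\sum_{t>a}\frac{1-(t-a-1)(t-b-1)}{t!}.
\]
This is nonnegative because $t-b-1\le t-1$ and
\[
\sum_{t>a}\frac{(t-a-1)(t-1)}{t!}=\sum_{t>a}(t-a-1)\Big(\frac1{(t-1)!}-\frac1{t!}\Big)=\sum_{t>a}\frac1{t!}.
\]

\item \emph{An extremal deficit function.} Let $\Psi^\star(S)=0$ if $S$ contains a full row. Otherwise let $\Psi^\star(S)=\psi(a,b)$, where $a$ and $b$ are the column counts of $S$. For $c=(k,1)\notin S$,
\[
\partial_c\Psi^\star(S)=
\begin{cases}
\psi(a,b)-\psi(a+1,b),&S\text{ has no full row and }(k,2)\notin S,\\
\psi(a,b),&S\text{ has no full row and }(k,2)\in S,\\
0,&S\text{ has a full row}.
\end{cases}
\]
Each expression is nonnegative and nonincreasing in $(a,b)$. Adding $(k,2)$ changes the first expression into $\psi(a,b+1)$, which is no larger by \eqref{eq:split}. So $\partial_c\Psi^\star$ is nonnegative and nonincreasing in $S$. The second column is symmetric. Thus $\Psi^\star$ is a deficit function with $\Psi^\star(\emptyset)=1$ and $\Psi^\star(D)=(e-1)/(2e)$.\qedhere
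\end{enumerate}
\end{proof}

\begin{remark}[Five categories suffice to exceed $4/3$]
For $\Psi^\star$ and $K=5$, inequality \eqref{eq:finiteK} gives $f^{++}\le1-\frac45\delta_2<0.748$, while $f^+=1$.
\end{remark}

\begin{corollary}[Every dimension]\label{cor:alln}
For every $n\ge2$ we have $\Gamma_n^{++}>1/(1-(1-1/n)^n)$. Moreover $\Gamma_3^{++}>1.474$ and $\Gamma_4^{++}>1.504$.
\end{corollary}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

\begin{remark}[Coverage functions are not extremal]
The examples in \cite{RN26,R26} are coverage functions. Suppose $X_i$ covers a given feature with probability $p_i$. Any coupling covers it with probability at most $\min\{1,\sum_ip_i\}$, and independent inputs achieve at least a fraction $1-(1-1/n)^n$ of this. By Corollary~\ref{cor:alln}, coverage functions therefore fall short of $\Gamma_n$ for every $n\ge2$.
\end{remark}

\section{Worst case correlation gap in high dimensions}\label{sec:rate}

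\begin{theorem}[Tight rate of convergence]\label{thm:rate}
There are absolute constants $c_1,c_2>0$ such that for every $n\ge2$,
\[
\frac{e}{e-1}-\frac{c_2}{n\log n}\ \le\ \Gamma_n^{++}=\Gamma_n\ \le\ \frac e{e-1}-\frac{c_1}{n\log n}.
\]
\end{theorem}

By Theorem~\ref{thm:equal}, we must show that $e^{-1}-\delta_n$ has order $1/(n\log n)$. In both directions the logarithm counts the dyadic scales for the number of cells missing from a nearly full row. Section~\ref{sec:upper} finds a gain at the smallest scale and carries it to the largest. Section~\ref{sec:lower} constructs a deficit function with one correction term per scale. The two bounds are combined in Section~\ref{sec:finish}. We make no attempt to optimize constants.

\subsection{An upper bound for all deficit functions}\label{sec:upper}
Put
\[
m=\lceil8\log_2n\rceil+40,\qquad h=\frac1m,\qquad \ell=\lceil\log_2(8nm)\rceil.
\]
Since $m\ge48$, we have $m/2\ge4\log_2m$. Also $m/2\ge4\log_2n+16$. Hence
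\begin{equation}\label{eq:parameters}
4\ell\le m,\qquad \frac h{16n}\le2^{-\ell}\le\frac h{8n}.
\end{equation}
The Poisson clock argument of~\cite{CCPV} corresponds to the estimate $\psi(h\mb1)\le e^{-h}\psi(\mb0)$. The next lemma sharpens it.

\begin{lemma}[Gain over a short interval]\label{lem:step}
The count function of every deficit function satisfies
\[
\psi(h\mb1)\le e^{-h}\Big(1-\frac{h^2}{256n}\Big)\psi(\mb0).
\]
\end{lemma}

\begin{proof}
If $\psi(\mb0)=0$ then $\psi=0$, so assume $\psi(\mb0)=1$. For $p\in(0,1]$, let $T$ contain each column independently with probability $p$. For $s\in[0,h]$ define
\[
Y_p(s)=\E\,\psi\Big(\frac sp\mb1_T\Big),\qquad Z_p(s)=\E\,\psi_T\Big(\frac sp\mb1_T\Big),\qquad G_p=\frac{pY_p-Z_p}{1-p}\quad(p<1).
\]
Write $y(s)=Y_1(s)=Z_1(s)=\psi(s\mb1)$. These functions are continuous and piecewise polynomial in $s$. Statements about derivatives are meant away from the finitely many breakpoints.

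\emph{Step 1: a lower bound on $G_p$.} By convexity, $\Delta_i(\mb a)$ is at most minus the right derivative of $\psi$ in coordinate $i$. The upper bound in Lemma~\ref{lem:count}(iii) therefore gives $Z_p\le-pY_p'$. For $p=1$ this says that $e^sy(s)$ is nonincreasing. Write $e^hy(h)=1-\varepsilon$ with $\varepsilon\ge0$. Our task is to show that $\varepsilon\ge h^2/(256n)$. Put
\[
U_p(s)=e^sY_p(s)-1+\varepsilon.
\]
Jensen's inequality, applied to one coordinate at a time, gives $Y_p\ge y$. So $U_p\ge0$ on $[0,h]$, and $U_p(0)=\varepsilon$. From $Z_p\le-pY_p'$ we obtain
\begin{equation}\label{eq:G1}
e^sG_p\ge\frac p{1-p}\,U_p'.
\end{equation}

\emph{Step 2: comparison of two scales.} Let $0<q<p<1$. Form $\widetilde T$ by keeping each element of $T$ independently with probability $q/p$. Given $T$, the vector $\frac sq\mb1_{\widetilde T}$ has independent coordinates and mean $\frac sp\mb1_T$. By Lemma~\ref{lem:count}(i),
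\[
Z_p(s)\le\E\,\psi_T\Big(\frac sq\mb1_{\widetilde T}\Big).
\]
Given $\widetilde T$, the set $T$ contains each remaining column independently with probability $\rho=(p-q)/(1-q)$. The multilinear extension of a supermodular function is convex along nonnegative directions. By Lemma~\ref{lem:count}(ii), the right side above is thus at most $(1-\rho)Z_q+\rho Y_q$. Substituting in the definition of $G_p$ gives $G_p\ge G_q-\frac p{1-p}(Y_q-Y_p)$. Since $U_p\ge0$,
\begin{equation}\label{eq:G2}
e^sG_p\ge e^sG_q-\frac p{1-p}\,U_q.
\end{equation}

\emph{Step 3: the largest scale.} For $p=1/2$, the point $2s\mb1_T$ lies in $[0,1]^n$, where $\psi$ is multilinear. Hence $Y_{1/2}=y$ and $\E\sum_{i\notin T}\Delta_i(2s\mb1_T)=-y'/2$. The lower bound in Lemma~\ref{lem:count}(iii) gives $Z_{1/2}\ge y+y'/2$, that is,
\begin{equation}\label{eq:G3}
e^sG_{1/2}\le-(e^sy)'.
\end{equation}

\emph{Step 4: chaining the scales.} For $0\le j\le\ell$ let $p_j=1/(1+2^j)$, so that $p_j/(1-p_j)=2^{-j}$. Put
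\[
g_j=\int_0^h(h-s)e^sG_{p_j}(s)\,ds,\qquad I_j=2^{-j}\int_0^hU_{p_j}(s)\,ds.
\]
Integration by parts in \eqref{eq:G1} gives $g_j\ge I_j-2^{-j}h\varepsilon$. Combining this with \eqref{eq:G2},
\[
g_j\ge g_{j+1}-2hI_{j+1}\ge(1-2h)g_{j+1}-2^{-j}h^2\varepsilon.
\]
The right side of \eqref{eq:G3} is nonnegative and has integral $\varepsilon$, so $g_0\le h\varepsilon$. Therefore
\begin{equation}\label{eq:chain}
h\varepsilon\ge(1-2h)^\ell g_\ell-2h^2\varepsilon.
\end{equation}
At the smallest scale, $Y_{p_\ell}\ge\Pr(T=\emptyset)\ge1-n2^{-\ell}$. Using $1+s\le e^s\le2$ and \eqref{eq:parameters}, we get $U_{p_\ell}(s)\ge\varepsilon+s-h/4$. Thus
\[
g_\ell\ge I_\ell-2^{-\ell}h\varepsilon\ge2^{-\ell}\,\frac{h^2}4\ge\frac{h^3}{64n}.
\]
Finally, $(1-2h)^\ell\ge1-2h\ell\ge1/2$ by \eqref{eq:parameters}. So \eqref{eq:chain} yields $2h\varepsilon\ge h^3/(128n)$, as required.
\end{proof}

\begin{lemma}[Upper bound on the deficit]\label{lem:upper}
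For every $n\ge2$, $\ \delta_n\le\exp\big(-1-\frac1{256nm}\big)$.
\end{lemma}
\begin{proof}
Fix $\mb a\in\mathbb Z_+^n$. Add to the argument of $\Psi$ a further $a_i$ cells in each column $i$, each in an unused row of its own. This defines another deficit function, whose count function is $\psi(\mb a+\cdot)$, so Lemma~\ref{lem:step} applies to every such shift. Let $\mb\xi^1,\dots,\mb\xi^m$ be independent vectors with independent Bernoulli$(h)$ coordinates. Then $\E\psi(\mb a+\mb\xi^r)=\psi(\mb a+h\mb1)$. Their sum has independent coordinates of mean $1$. Jensen's inequality and $m$ applications of Lemma~\ref{lem:step} give
\[
\psi(\mb1)\le\E\,\psi(\mb\xi^1+\dots+\mb\xi^m)\le e^{-1}\Big(1-\frac1{256nm^2}\Big)^m\psi(\mb0).\qedhere
\]
\end{proof}

\subsection{A matching construction}\label{sec:lower}
In this subsection $n$ is sufficiently large, and $C$ denotes absolute constants that may change from line to line.

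\subsubsection{Setup and definitions}
For a finite set $S$ of cells, let $u_k$ be the fraction of row $k$ that is \emph{missing} from $S$. All but finitely many $u_k$ equal $1$. For $z\in(0,1/2]$ and $r\in N$, define the following functions of $S$:
\[
\Pi=\prod_ku_k,\qquad
\Pi_{z,r}=\prod_k\big((1-z)u_k+z\,\mathbf 1\{(k,r)\notin S\}\big),\qquad
\overline\Pi_z=\prod_k\big((1-z)u_k+z\big),
\]
\[
R_z=\frac1n\sum_{r\in N}\Pi_{z,r}-\Pi,\qquad
W_z=\frac{\overline\Pi_z}{\Pi}=\prod_k\Big(1+z\Big(\frac1{u_k}-1\Big)\Big)\in[1,\infty].
\]
The function $1-\Pi$ is the normalized coverage function of~\cite{R26}, with our rows as its blocks. It has $\Pi(D)=(1-1/n)^n$, which is below $1/e$ by about $1/(2en)$. Subtracting $R_z/(nz^2)$ from $\Pi$ removes this shortfall, but it destroys supermodularity at some sets. We therefore spread the correction over many values of $z$ and switch each term off where $W_z$ is large.

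Fix a smooth function $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$, and set $\chi(\infty)=0$. Let $J=\lfloor\frac14\log_2n\rfloor$. For $160\le j\le J$ put
\[
z_j=2^{-j},\qquad\theta_j=\frac{2j-1}{J^2},\qquad R_j=R_{z_j},\qquad W_j=W_{z_j},\qquad\chi_j=\chi\Big(\frac{20W_j}j\Big).
\]
Note that $nz_j^2\ge\sqrt n$. With $H_b=1+\frac12+\dots+\frac1b$ and $H_0=0$, define
\begin{equation}\label{eq:Phi}
\Phi=\Pi-\sum_{j=160}^J\frac{\theta_j}{nz_j^2}\,R_j\chi_j+\frac A{nJ^2}\,L,\qquad L=\sum_k\big(H_n-H_{nu_k}\big).
\end{equation}
The last term compensates for the switching. The absolute constant $A>0$ is chosen in Lemma~\ref{lem:super}, and the constants $C$ do not depend on it.

Call $j$ \emph{active} at $S$ if $W_j(S)<j/10$. Since $W_j$ is nondecreasing in $S$, an inactive index has $\chi_j=0$ on $S$ and all its supersets. It then contributes nothing to $\Phi$, $\partial_c\Phi$ or $\partial_{cd}\Phi$ at $S$. If $j$ is active, then for every row $k$,
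\begin{equation}\label{eq:active}
\frac{z_j}{u_k}\le W_j<\frac j{10},\qquad\text{and hence}\qquad u_k\ge\frac{10\,n^{-1/4}}J\ge\frac4n.
\end{equation}

\subsubsection{Estimates for the correction terms}

\begin{lemma}[Total active weight]\label{lem:weight}
At every $S$, $\ \sum_{j\text{ active}}\theta_jW_j\le1-J^{-2}$.
\end{lemma}
\begin{proof}
If no index is active there is nothing to prove. Otherwise let $p\ge160$ be the least active index. As a polynomial in $z$, $W_z-1$ has nonnegative coefficients and no constant term. So $W_j-1\le2^{p-j}p/10$ for $j\ge p$. We have $\sum_{j=p}^J\theta_j=1-(p-1)^2/J^2$ and $\sum_{j\ge p}(2j-1)2^{p-j}=4p+2$. The sum in question is therefore at most
\[
1-\frac{(p-1)^2-p(4p+2)/10}{J^2}\le1-\frac1{J^2}.\qedhere
\]
\end{proof}

\begin{lemma}[Differences of one correction term]\label{lem:diff}
Let $j$ be active at $S$. Let $c=(k,i)$ and $d=(l,i')$ be distinct cells outside $S$, and put $z=z_j$ and $\lambda_k=\min\{1,z/u_k\}$. All quantities are evaluated at $S$ unless indicated.
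\begin{enumerate}[label=(\roman*)]
\item $|\partial_c\chi_j|,\ |\partial_c\chi_j(S+d)|\le\dfrac{C\lambda_k}{nu_k}$, and $|\partial_{cd}\chi_j|\le\dfrac{C\lambda_k}{n^2u_ku_l}$. If $k=l$ and $W_j<j/40$, these differences vanish.
\item $|R_j|\le W_j\Pi$ and $|\partial_cR_j|\le\dfrac{W_j\Pi}{nu_k}$. If $k\ne l$, then $\partial_{cd}R_j\le(1+nz^2)\dfrac{W_j\Pi}{n^2u_ku_l}$.
\item Let $\sigma=\sum_{t\ne k}(1-u_t)$, and let a prime indicate that row $k$ is omitted from all products. Then
\[
|\partial_cR_j|\le\frac zn(1+2\sigma)\overline\Pi_z',\qquad|R_j|\le zu_k(1+2\sigma)\overline\Pi_z'.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Regard $W=W_j$ as a function of real variables $u_k\in(0,1]$. Since $z/((1-z)u_k+z)\le\lambda_k$, differentiation gives
\[
\Big|\frac{\partial W}{\partial u_k}\Big|\le\frac{\lambda_kW}{u_k},\qquad
\Big|\frac{\partial^2W}{\partial u_k\,\partial u_l}\Big|\le\frac{2\lambda_kW}{u_ku_l},
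\]
whether or not $k=l$. The derivatives of $\chi$ vanish unless $20W/j\in[1,2]$. Hence the corresponding derivatives of $\chi_j$ are bounded in absolute value by $C\lambda_k/u_k$ and $C\lambda_k/(u_ku_l)$. Each added cell lowers one variable by $1/n$. By \eqref{eq:active}, adding $c$ and $d$ changes each variable by a factor of at most $2$, so integration gives the stated bounds. If $k=l$, adding both cells at most doubles $W$. When $W_j(S)<j/40$, we thus have $\chi_j=1$ on all four sets.

(ii) Over any collection of rows, the product of the factors of $\Pi_{z,r}$ is at most $W_j$ times the product of the corresponding $u_t$. Adding $c$ lowers the $k$th factor of $\Pi_{z,r}$ by $w_{ri}=(1-z)/n+z\mathbf 1\{r=i\}$, and
\[
\frac1n\sum_rw_{ri}=\frac1n,\qquad\frac1n\sum_rw_{ri}w_{ri'}=\frac{1-z^2}{n^2}+\frac{z^2}n\mathbf 1\{i=i'\}.
\]
So the three stated upper bounds hold for $\frac1n\sum_r\Pi_{z,r}$ and its differences. They also hold for $\Pi$ and its differences. All these quantities are nonnegative, so subtraction proves (ii).

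(iii) The formula for $w_{ri}$ gives
\[
n\,\partial_cR_z=(1-z)R_z'+z(\Pi_{z,i}'-\Pi').
\]
The last term is at most $z\overline\Pi_z'$ in absolute value. To bound $R_z'$, telescope $\Pi_{z,r}'-\Pi'$ over the rows $t\ne k$. Each factor of either product is at most the corresponding factor of $\overline\Pi_z'$. The absolute difference of the two factors for row $t$, averaged over $r$, is
\[
2zu_t(1-u_t)\le2z(1-u_t)\big((1-z)u_t+z\big).
\]
Hence $|R_z'|\le2z\sigma\overline\Pi_z'$, which proves the first bound. The function $R_z$ is modular in the cells of row $k$ and vanishes when that row is full. So it equals the sum of $\partial_cR_z$ over the $nu_k$ missing cells $c$ of the row, and the second bound follows.
\end{proof}

\subsubsection{Supermodularity and truncation}

\begin{lemma}[Supermodularity]\label{lem:super}
There is an absolute constant $A$ such that $\Phi$ is supermodular for all sufficiently large $n$.
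\end{lemma}

\begin{proof}
Let $c,d\notin S$ be distinct cells in rows $k$ and $l$.

\emph{Different rows.} Here $\partial_{cd}L=0$ and $\partial_{cd}\Pi=M$, where $M=\Pi/(n^2u_ku_l)$. For active $j$, the product rule \eqref{eq:product} and Lemma~\ref{lem:diff}(i),(ii) give $\partial_{cd}(R_j\chi_j)\le(nz_j^2+C)W_jM$. By Lemma~\ref{lem:weight} and $nz_j^2\ge\sqrt n$,
\[
\partial_{cd}\Phi\ge M\Big[1-\big(1-J^{-2}\big)\big(1+Cn^{-1/2}\big)\Big]\ge0
\]
for large $n$.

\emph{The same row.} Here $\partial_{cd}\Pi=\partial_{cd}R_j=0$, and
\[
\partial_{cd}L=\frac1{nu_k-1}-\frac1{nu_k}\ge\frac1{n^2u_k^2}.
\]
By \eqref{eq:product} and Lemma~\ref{lem:diff}(i),(iii), only indices with $j/40\le W_j<j/10$ contribute, and for these
\[
\frac{\theta_j}{z_j^2}\,|\partial_{cd}(R_j\chi_j)|\le\frac{C\,b_j}{n^2u_k^2},\qquad
b_j=\theta_j(1+\sigma)\,\overline\Pi_{z_j}'\min\Big\{1,\frac{u_k}{z_j}\Big\}.
\]
We claim that the sum of $b_j$ over these indices is at most $C/J^2$. Each factor of $\overline\Pi_z'$ satisfies $(1-z)u_t+z\le e^{-(1-u_t)/2}$. Multiplying these bounds, and telescoping, gives
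\[
\overline\Pi_z'\le e^{-\sigma/2},\qquad\overline\Pi_z'-\Pi'\le z\sigma e^{-(\sigma-1)/2}.
\]
We split the indices according to the value of $W_j'=\overline\Pi_{z_j}'/\Pi'$.
\begin{enumerate}[label=(\alph*)]
\item If $W_j'\ge2$, then $\overline\Pi_{z_j}'\le2(\overline\Pi_{z_j}'-\Pi')$. So $b_j\le C\theta_jz_j\le Cj2^{-j}/J^2$, and these terms sum to at most $C/J^2$.
\item If $W_j'<2$, then $1+z_j/u_k\ge W_j/W_j'>j/80$. Since $j\ge160$, this gives $z_j/u_k\ge j/160$, and so $b_j\le C\theta_j/j\le C/J^2$. Together with \eqref{eq:active} it also gives $10<j2^ju_k\le160$, which holds for at most four values of $j$.
\end{enumerate}
This proves the claim. Thus $\partial_{cd}\Phi\ge(A-C)/(n^3J^2u_k^2)$, which is nonnegative once $A$ is a large enough absolute constant.
\end{proof}

\begin{lemma}[Lower bound on the deficit]\label{lem:lower}
As $n\to\infty$, $\ \delta_n\ge e^{-1}-O\big(1/(n\log n)\big)$.
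\end{lemma}

\begin{proof}
We truncate $\Phi$ to obtain a deficit function. Put
\[
\eta=\frac{2A}{nJ^2},\qquad\tau=2\eta+\frac\eta2\Big(1+\ln\frac1\eta\Big)=O\Big(\frac1{n\log n}\Big),\qquad\mathcal G=\{S:\Pi(S)\ge\eta\}.
\]
The family $\mathcal G$ is closed under taking subsets. For active $j$ and a missing cell $c$ in row $k$, Lemma~\ref{lem:diff}(i),(ii) give $|\partial_c(R_j\chi_j)|\le CW_j\Pi/(nu_k)$. Also $\partial_cL=-1/(nu_k)$. With Lemma~\ref{lem:weight}, we obtain at every $S$
\begin{equation}\label{eq:size}
\Phi\le2\Pi+\frac\eta2L,\qquad\partial_c\Phi\ge\frac1{nu_k}\Big[\big(1-Cn^{-1/2}\big)\Pi-\frac\eta2\Big].
\end{equation}
In particular, $\partial_c\Phi(S)\ge0$ for $S\in\mathcal G$. Since $H_n-H_b\le\ln(n/b)$, every $S\in\mathcal G$ satisfies $L(S+c)\le1+L(S)\le1+\ln(1/\eta)$. So \eqref{eq:size} gives
\begin{equation}\label{eq:boundary}
\Phi(S+c)\le\tau\qquad\text{whenever }S\in\mathcal G\text{ and }S+c\notin\mathcal G.
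\end{equation}

Define $\Psi=(\Phi-\tau)_+$ on $\mathcal G$ and $\Psi=0$ elsewhere. By \eqref{eq:boundary}, $\Psi(S+c)=(\Phi(S+c)-\tau)_+$ for all $S\in\mathcal G$ and $c\notin S$. Therefore
\[
\partial_c\Psi(S)=
\begin{cases}
\min\{\Psi(S),\partial_c\Phi(S)\},&S\in\mathcal G,\\
0,&S\notin\mathcal G.
\end{cases}
\]
This is nonnegative, so $\Psi$ is nonincreasing. By Lemma~\ref{lem:super}, the same formula then shows that $\partial_c\Psi$ is nonincreasing, so $\Psi$ is supermodular. It is invariant under row permutations, and it vanishes on a full row because $\Pi=0$ there. Since $\Phi(\emptyset)=1$, it is a deficit function with $\Psi(\emptyset)\le1$.

It remains to evaluate $\Psi$ on the diagonal. There $\Pi=(1-1/n)^n$, so $D\in\mathcal G$. Also $W_j=(1+z_j/(n-1))^n\le e\le j/20$, so every $\chi_j$ equals $1$. For each $r$,
\[
\Pi_{z,r}(D)=\Pi\,(1-z)\Big(1+\frac z{n-1}\Big)^{n-1}\le\Pi\,(1-z)e^z\le\Pi\Big(1-\frac{z^2}2\Big).
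\]
Thus $-R_j(D)/z_j^2\ge\Pi/2$. Using $L\ge0$ and $\sum_j\theta_j=1-159^2/J^2$ in \eqref{eq:Phi},
\[
\Phi(D)\ge\Big(1-\frac1n\Big)^n\Big(1+\frac{1-159^2/J^2}{2n}\Big)=\frac1e-O\Big(\frac1{nJ^2}\Big),
\]
because $(1-1/n)^n=e^{-1}(1-\frac1{2n}+O(n^{-2}))$. Subtracting $\tau$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}}\label{sec:finish}
\begin{proof}
Since $m=\Theta(\log n)$, Lemma~\ref{lem:upper} bounds $e^{-1}-\delta_n$ from below by a positive constant times $1/(n\log n)$ for all $n\ge2$. Lemma~\ref{lem:lower} gives an upper bound of the same order for large $n$, and a larger constant covers the finitely many other values of $n$. By Theorem~\ref{thm:equal},
\[
\frac e{e-1}-\Gamma_n^{++}=\frac e{e-1}-\Gamma_n=\frac{e^{-1}-\delta_n}{(1-e^{-1})(1-\delta_n)},
\]
and the denominator lies between $(1-e^{-1})^2$ and $1$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
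The $4/3$ bound of~\cite{RN25,R26} for at most four Bernoulli inputs cannot be extended to categorical inputs, even to two inputs with five categories each. For random sets over arbitrary finite ground sets, pairwise independence has the same worst case as mutual independence in every dimension. That worst case is $2e/(e+1)$ for $n=2$, and its distance from $e/(e-1)$ has order $1/(n\log n)$.

We have not determined $\Gamma_n$ exactly for any $n\ge3$, and we do not know whether $n\log n\,\big(\frac e{e-1}-\Gamma_n\big)$ converges. The exact pairwise independent gap for $n\ge5$ Bernoulli inputs, left open in~\cite{R26}, is a separate question that our results do not settle.

\appendix
\section{Proofs of the Corollaries}\label{app}

\begin{proof}[Proof of Corollary~\ref{cor:blocks}]
Take a random set attaining $f^+(\mb x)$, and let $\mu_i$ be the law of its intersection with block $i$. Then $f^+(\mb x)\le f^+(\mb\mu)$ and $f^{\mathrm B}(\mb x)\ge F(\mb\mu)$, so the ratio is at most $\Gamma_n$.

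For the converse, take the instance with $K$ rows from the proof of Theorem~\ref{thm:equal}. Use the columns as blocks and set every marginal to $1/K$, so that $f^+(\mb x)=1$. Let $g$ be a submodular function on a block $B$, and let $X\subseteq B$ be random with marginals $1/K$. Since $|B|=K$,
\[
\E g(X)\le g(\emptyset)+\frac1K\sum_{v\in B}\big(g(\{v\})-g(\emptyset)\big)=\frac1K\sum_{v\in B}g(\{v\}).
\]
When the blocks are mutually independent, we can therefore replace their random sets one at a time by uniform singletons without lowering $\E f$. Hence $f^{\mathrm B}(\mb x)=F(\mb\mu)\le f^{++}(\mb\mu)$, and the claim follows from \eqref{eq:finiteK} as $K\to\infty$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:alln}]
Partition the columns into groups of size one or two, and give group $g$ a probability $p_g$, with $\sum_gp_g=1$. For a group of size two, let $\Psi_g$ be the function $\Psi^\star$ from Theorem~\ref{thm:two}. For a group of size one, let $\Psi_g(S)=\mathbf 1\{S=\emptyset\}$. Label the rows independently, using label $g$ with probability $p_g$. Let $S_g$ consist of the cells of $S$ whose row has label $g$ and whose column lies in group $g$. Define
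\[
\Psi(S)=\E\prod_g\Psi_g(S_g).
\]
By \eqref{eq:product}, a product of nonnegative nonincreasing supermodular functions has the same three properties, and so does an average of such products. The function $\Psi$ is invariant under row permutations. On a full row, the factor belonging to the label of that row vanishes. So $\Psi$ is a deficit function with $\Psi(\emptyset)=1$.

The sets $D_g$ depend on the labels of disjoint sets of rows, so they are independent. The values $\psi(0,0)=1$, $\psi(1,0)=1/2$ and $\psi(1,1)=\delta_2$ then give
\[
\delta_n\ge\Psi(D)=\prod_{|g|=2}\big(1-p_g+\delta_2p_g^2\big)\prod_{|g|=1}(1-p_g).
\]
Take one pair with $p_g=2/n$ and $n-2$ single columns with $p_g=1/n$. Since $\delta_2>1/4$, this gives $\delta_n>(1-1/n)^n$. For $n=3$, a pair with $p_g=4/5$ gives $\delta_3\ge\frac45(\frac15+\frac{16}{25}\delta_2)>0.3218$. For $n=4$, two pairs with $p_g=1/2$ give $\delta_4\ge(\frac12+\frac14\delta_2)^2>0.3352$. Theorem~\ref{thm:equal} turns these into the stated bounds.
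\end{proof}

\begin{thebibliography}{9}
\bibitem{ADSY} S.~Agrawal, Y.~Ding, A.~Saberi and Y.~Ye. Price of correlations in stochastic optimization. \emph{Operations Research}, 60(1):150--162, 2012.
\bibitem{CCPV} G.~Calinescu, C.~Chekuri, M.~P\'al and J.~Vondr\'ak. Maximizing a submodular set function subject to a matroid constraint. In \emph{Proceedings of IPCO}, pages 182--196, 2007.
\bibitem{FZT} S.~Fu, Q.~Zhang and D.~Tao. A sharp barrier of consistent submodular maximization: any improvement over $2-\sqrt2$ entails exponential queries or linear recourse. arXiv:2609.09986, 2026.
\bibitem{R26} A.~Ramachandra. Dimension dependent correlation gap bounds under restricted independence. arXiv:2609.02659, 2026.
\bibitem{RN23} A.~Ramachandra and K.~Natarajan. Tight probability bounds with pairwise independence. \emph{SIAM Journal on Discrete Mathematics}, 37(2):516--555, 2023.
\bibitem{RN25} A.~Ramachandra and K.~Natarajan. Pairwise independent correlation gap. \emph{Operations Research Letters}, article 107255, 2025.
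\bibitem{RN26} A.~Ramachandra and K.~Natarajan. Counterexample to a conjecture on the pairwise independent correlation gap using AI. arXiv:2606.19663, 2026.
\end{thebibliography}
\end{document}
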